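# Entropy Lower Bounds using the Boundaries of MAP Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random maximum a-posteriori (MAP) perturbations give a computable upper bound on the entropy of a structured model, but a large bound need not mean that the model is uncertain. We ask when it does, and prove a converse. If the contribution of each pixel is divided by the square root of the mean number of labels that change with it, the upper bound becomes a lower bound, up to a universal constant. This holds for every potential function, and the square root is optimal. The converse rests on a reverse isoperimetric inequality: the surface area of the boundaries between MAP decisions is at most a constant times the entropy. We find the sharp constant for Gaussian perturbations, and for Gumbel perturbations of binary labels. As an application, a random planar projection of a 0/1 polytope with $N$ vertices has at most $2\log_2N$ vertices in expectation.

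## 1 Introduction

An interactive annotation system should ask for help when it is uncertain and stop when it is not. For structured labels, such as the segmentation of an image, uncertainty is spread over exponentially many labelings and is hard to measure. Finding the best labeling is often much easier.

Maji, Hazan and Jaakkola [14] exploit this difference. They add Gumbel noise to the label scores and record the expected noise $U_i$ that the MAP solution collects at pixel $i$. They prove that the entropy $H(p)$ of the solution is at most $\sum_iU_i$. A small value therefore certifies that the model is confident, but a large value may be a false alarm. If $n$ pixels must share one unbiased binary label, the entropy is $\log2$ while the bound has order $\sqrt n$.

We show that the bound can overestimate by a large factor only when many labels change together. Let $\ell_i$ be the mean number of labels that change when the MAP decision changes at pixel $i$. Every model satisfies

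$$\frac1{10}\sum_{i=1}^n\frac{U_i}{\sqrt{\ell_i}}\;\le\;H(p)\;\le\;\sum_{i=1}^nU_i,$$

and both sides can be estimated with a MAP solver. We make no assumption on the graph, the strength of the couplings or the number of labels. The reason is geometric. Each MAP decision occupies a convex cell in the space of perturbations, and the normals of this cell never form an obtuse angle. We prove that such cells cannot have much boundary unless they carry much entropy.

After reviewing related work, we express the decision boundaries through clamped MAP solutions. We then bound their area by the entropy and derive the converse. We end with applications to locating an object boundary and to random projections of polytopes.

## 2 Previous work

Perturb-max models were introduced in [16, 19], and their expected value bounds the log-partition function [9]. The entropy bound of [14] is developed further in [10]. Balog et al. [3] express its error as the sum of a partition function error and a sampling error, but do not bound it relative to the entropy. Our work gives a multiplicative guarantee.

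The Gaussian surface area of a convex set in $\mathbb R^n$ is $O(n^{1/4})$ [2], and this order is attained [15]. Nazarov also proved the bound $O(\sqrt{\log K})$ for a polyhedron with $K$ facets (see [11]). These results concern a single set. In contrast, we bound the total area of a partition that may have exponentially many cells. Our proof uses Föllmer's Brownian representation of entropy (see [13]). The idea of comparing a set with a half-space along a Brownian path appears in Eldan's work on noise stability [6]. We compare each cell with all its defining half-spaces at once.

Changes of a perturbed optimum have also been counted in online learning [5] and in linear programming. Black and Criado [4] show that a random planar projection of a 0/1 polytope in $\mathbb R^n$ has $O(n)$ vertices in expectation. These bounds depend on the dimension, whereas ours depends only on the entropy.

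## 3 Clamped MAP decisions

Let $\theta:Y_1\times\cdots\times Y_n\to[-\infty,\infty)$ be a potential function on finite label sets. We call $y$ admissible if $\theta(y)$ is finite, and assume that at least two labelings are admissible. We discard labels that occur in no admissible labeling, and pixels left with only one label.

Let $\gamma_i(k)$ be independent zero-mean Gumbel variables, and write $\gamma(y)=\sum_i\gamma_i(y_i)$. The perturb-max distribution $p$ is the law of $y^*=\arg\max_y\{\theta(y)+\gamma(y)\}$. With $U_i=E[\gamma_i(y_i^*)]$ and $U=\sum_iU_i$, the bound of [14, 10] reads $H(p)\le U$.

Let $y^{ik}$ maximize $\theta(y)+\sum_{j\ne i}\gamma_j(y_j)$ subject to $y_i=k$, and let $M_{ik}$ be the maximal value. The maximizer is almost surely unique. Set

$$\mu_{ik}=\frac{e^{M_{ik}}}{\sum_le^{M_{il}}}.$$

These are the confidence scores of Kohli and Torr [12], computed after perturbing all other pixels. They depend only on the perturbations $\gamma_{-i}$ outside pixel $i$.

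The variables $X_{ik}=e^{-\gamma_i(k)-c}$, where $c$ is Euler's constant, are standard exponentials. Given $\gamma_{-i}$, we have $y^*=y^{ik}$ for the label $k$ that minimizes $X_{ik}/\mu_{ik}$. This is a race of exponential clocks. Label $k$ wins with probability $\mu_{ik}$, the winning time is a standard exponential independent of the winner, and the other clocks then start afresh.

Let $d(y,z)$ be the number of pixels where $y$ and $z$ differ. We define

$$G_i=E\sum_{k<l}\mu_{ik}\mu_{il},\qquad \ell_i=\frac1{G_i}\,E\sum_{k<l}\mu_{ik}\mu_{il}\,d(y^{ik},y^{il}),$$

$$B=\sum_iE\sum_{k<l}\frac{\mu_{ik}\mu_{il}}{\sqrt{d(y^{ik},y^{il})}}.$$

We call $\ell_i\ge1$ the *mean jump size* at pixel $i$, and $B$ the *boundary measure*. One sample of all these expectations takes $\sum_i|Y_i|$ clamped MAP computations. The following lemma explains the names.

**Lemma 1** *Let $y\ne z$ be admissible, and choose $i$ with $k=y_i\ne z_i=l$. The tie density*

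$$w_{yz}=E\big[\mu_{ik}\mu_{il}\,\mathbf 1\{y^{ik}=y,\ y^{il}=z\}\big]$$

*does not depend on the choice of $i$. Consequently $B=\sum_{\{y,z\}}w_{yz}\sqrt{d(y,z)}$.*

**Proof:** Let $A_\epsilon$ be the event that $y$ is the best perturbed labeling, $z$ is second, and their scores differ by at most $\epsilon$. Condition on $\gamma_{-i}$. The event requires that $y^{ik}=y$, that $y^{il}=z$, and that $k,l$ finish the race first and second within a factor $e^\epsilon$. These conditions also suffice once $\epsilon$ is below the lead of $y^{ik}$ over the other labelings with label $k$ at $i$.

With $\delta=e^\epsilon-1$, the condition on the race has probability
$$\frac{\mu_{ik}\mu_{il}\,\delta}{1+(1-\mu_{ik})\delta}.$$
Dominated convergence gives $w_{yz}=\lim_{\epsilon\to0}P(A_\epsilon)/\epsilon$, which does not involve $i$. Each pair $\{y,z\}$ contributes $w_{yz}/\sqrt{d(y,z)}$ to $B$ at each of $d(y,z)$ pixels. □

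For binary labels, $B$ is the area of the decision boundaries in the coordinates $\gamma_i(1)-\gamma_i(0)$, weighted by their joint density.

## 4 Decision boundaries and entropy

### 4.1 Gaussian perturbations

We first replace the Gumbel variables by Gaussian ones. A finite set $V\subset\mathbb R^n$ is *non-obtuse* if $\langle y-z,y-z'\rangle\ge0$ for all $y,z,z'\in V$. Every set of vertices of a box is non-obtuse, since each coordinate contributes a nonnegative term.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $h$ for the binary entropy. The hazard rate $\psi=\varphi/(1-\Phi)$ is increasing and convex [18].

**Theorem 1** *Let $V$ be non-obtuse with $|V|\ge2$, let $\theta:V\to\mathbb R$, and let $g$ be a standard Gaussian vector. Set $s_y=\theta(y)+\langle g,y\rangle$, and let $p$ be the law of $\arg\max_ys_y$. Define*

$$r_{yz}=P(s_y>s_z),\qquad q_{yz}=P\big(s_y=\max_xs_x\ \big|\ s_y=s_z\big),$$

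*where conditioning fixes the component of $g$ along $y-z$. Then*

$$H(p)\ge\sum_{\{y,z\}}q_{yz}\,h(r_{yz}).$$

**Proof:** Fix $y$. Its cell is $C=\bigcap_{z\ne y}C_z$, where

$$C_z=\{x:\langle\nu_z,x\rangle\ge a_z\},\qquad \nu_z=\frac{y-z}{|y-z|},\qquad a_z=\frac{\theta(z)-\theta(y)}{|y-z|}.$$

The normals have nonnegative inner products, so a large multiple of $\sum_z\nu_z$ is interior to $C$. They are pairwise non-parallel, since a non-obtuse set has no three collinear points. With $\eta(u)=-u\log u$, we prove

$$\eta(p(y))\ge\sum_{z\ne y}q_{yz}\,\eta(r_{yz}).\tag{1}$$

The theorem follows by summing over $y$.

For $0\le t<1$ set $\sigma=\sqrt{1-t}$ and $f(t,x)=P(x+\sigma g\in C)$. Define $f_z$ in the same way from $C_z$. If $W_t$ is a standard Brownian motion, $f(t,W_t)$ is a bounded martingale that starts at $p(y)$ and ends at $0$ or $1$. Since $\eta$ is bounded, vanishes at $0$ and $1$, and has $\eta''(u)=-1/u$, Itô's formula and localization give

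$$\eta(p(y))=\frac12\int_0^1E\Big[\frac{|\nabla f|^2}{f}(t,W_t)\Big]dt.\tag{2}$$

The same identity for $f_z$ has $\eta(r_{yz})$ on the left.

Let $\Pi_z$ project onto $\nu_z^\perp$. The divergence theorem writes $\nabla f$ as a sum of integrals over the facets of $C$. On each facet the Gaussian density factors into its normal and tangential parts, so

$$\nabla f=\sum_zQ_z\nabla f_z,\qquad Q_z(t,x)=P\big(a_z\nu_z+\Pi_z(x+\sigma g)\in C\big).\tag{3}$$

Moving in the direction $\nu_z$ preserves every constraint of $C$. Thus a line in this direction either misses $C$ or meets it in a half-line $\{\langle\nu_z,\cdot\rangle\ge T\}$ with $T\ge a_z$. Conditioning on $\Pi_zg$ writes $f$ as an average of terms $1-\Phi((T-\langle\nu_z,x\rangle)/\sigma)$, where $T$ does not depend on $\langle\nu_z,x\rangle$. Let $\partial_z$ be the derivative along $\nu_z$. Since $\psi$ is increasing,

$$\frac{\partial_zf}{f}\ge\frac1\sigma\,\psi\Big(\frac{a_z-\langle\nu_z,x\rangle}{\sigma}\Big)=\frac{\partial_zf_z}{f_z}.$$

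The vector $\nabla f_z$ is a positive multiple of $\nu_z$, so (3) yields

$$\frac{|\nabla f|^2}{f}=\sum_zQ_z\,\partial_zf_z\,\frac{\partial_zf}{f}\ge\sum_zQ_z\frac{|\nabla f_z|^2}{f_z}.$$

Finally, $Q_z(t,W_t)$ depends only on $\Pi_zW_t$ and has mean $q_{yz}$. The other factor depends only on $\langle\nu_z,W_t\rangle$, so the two are independent. Taking expectations and applying (2) on both sides gives (1). □

Equality holds when $V$ has two points, however far apart. It also holds when $V$ is a whole cube and $\theta$ is linear. The bound is therefore exact both for fully coupled and for independent binary labels. The angle condition is needed: for a regular $N$-gon with $\theta=0$, the right side is $(N/2)\log2$ while the entropy is $\log N$.

**Corollary 1** *In the setting of Theorem 1, the total Gaussian area of the decision boundaries,*
$$A=\sum_{\{y,z\}}q_{yz}\,\varphi(\Phi^{-1}(r_{yz})),$$
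*satisfies $H(p)\ge\sqrt{2\pi}\,(\log2)\,A$. Equality holds for the cube with $\theta=0$.*

**Proof:** Set $I=\varphi\circ\Phi^{-1}$, $\kappa=\sqrt{2\pi}\log2$ and $F=h-\kappa I$. By symmetry it suffices to show that $F\ge0$ on $[0,1/2]$. We have $F(0)=F(1/2)=F'(1/2)=0$. Since $I''=-1/I$, at $r=\Phi(t)$ we also have

$$I(r)F''(r)=\kappa-\psi(t)-\psi(-t).$$

The right side is positive at $t=0$ and decreases in $|t|$, because $\psi$ is convex. Thus $F$ is first concave and then convex on $[0,1/2]$. It is nonnegative on the convex part by its tangent at $1/2$, and then on the concave part by its endpoint values. The cube has $A=n/\sqrt{2\pi}$ and $H(p)=n\log2$. □

### 4.2 Gumbel perturbations

We return to the setting of Section 3. The difference of two Gumbel variables is logistic, with density $\rho(x)=e^x/(1+e^x)^2$. A logistic variable can be written as $Sg$, where $g$ is standard normal and $S>0$ is independent of $g$ [1]. This transfers Corollary 1 to binary labels without losing sharpness.

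**Theorem 2** *For binary labels and any potential function,*
$$H(p)\ge(4\log2)\,B.$$
*Equality holds for the uniform distribution on $\{0,1\}^n$.*

**Proof:** Write $\gamma_i(1)-\gamma_i(0)=S_ig_i$. Given $S=(S_1,\dots,S_n)$, the model is a Gaussian model on the non-obtuse set $\{(S_iy_i)_i:y\text{ admissible}\}$. Let $A(S)$ be its boundary area. Conditioning reduces entropy, so Corollary 1 gives $H(p)\ge\kappa E[A(S)]$.

Consider the facet between $y$ and $z$, with Gaussian area $A_{yz}$ and unit normal $\nu$. Set $\Delta_i=M_{i1}-M_{i0}$. If $y_i\ne z_i$, the facet is, up to null sets, the graph of $g_i=-\Delta_i/S_i$ over the set where $\{y^{i0},y^{i1}\}=\{y,z\}$. Hence

$$A_{yz}|\nu_i|=E\big[\varphi(\Delta_i/S_i)\,\mathbf 1\{\{y^{i0},y^{i1}\}=\{y,z\}\}\ \big|\ S\big].$$

Since $\sum_i|\nu_i|\le\sqrt{d(y,z)}$, summing over pixels and facets gives

$$E[A(S)]\ge\sum_iE\,\frac{\varphi(\Delta_i/S_i)}{\sqrt{d(y^{i0},y^{i1})}}.$$

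The scale $S_i$ is independent of $(\Delta_i,y^{i0},y^{i1})$. For fixed $x$, the variable $\varphi(x/S_i)$ increases with $S_i$ while $1/S_i$ decreases. By Chebyshev's association inequality,

$$\rho(x)=E\big[\varphi(x/S_i)/S_i\big]\le E[\varphi(x/S_i)]\,E[1/S_i].$$

Here $E[1/S_i]=\sqrt{2\pi}\rho(0)=\sqrt{2\pi}/4$, and $\rho(\Delta_i)=\mu_{i0}\mu_{i1}$. Thus $E[A(S)]\ge4B/\sqrt{2\pi}$, which proves the bound. The uniform distribution has $B=n/4$. □

For larger label sets we use a different argument, based on what the solution reveals about each perturbation. Set

$$m_{ik}(y)=E[\gamma_i(k)\mid y^*=y],\qquad b_{ik}(y)=E[1-X_{ik}\mid y^*=y].$$

Let $D_{ik}(y)$ be the Kullback–Leibler divergence of the law of $\gamma_i(k)$ given $y^*=y$ from the Gumbel law. The conditional law of all perturbations has divergence $-\log p(y)$. Divergence from a product measure is superadditive, so

$$\sum_yp(y)\sum_{i,k}D_{ik}(y)\le H(p).\tag{4}$$

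In the race, $X_{ik}$ has conditional mean $\mu_{ik}$ if $k$ wins and $1+\mu_{ik}$ if another label wins. Therefore

$$b_{ik}(y)=\mathbf 1\{y_i=k\}-E[\mu_{ik}\mid y^*=y]\in[-1,1].\tag{5}$$

For $\lambda<1$ let $\Lambda(\lambda)=\log E[e^{\lambda\gamma_i(k)}]=\log\Gamma(1-\lambda)-c\lambda$. For $|\lambda|<1$ this equals $\sum_{j\ge2}\zeta_j\lambda^j/j$, where $\zeta_j$ is the Riemann zeta function at $j$. The variational formula for divergence gives, with indices omitted,

$$D\ge\lambda m-\Lambda(\lambda),\qquad D\ge-b-\log(1-b).\tag{6}$$

We also need a bound for a sum $Z$ of $d$ independent logistic variables. The scale mixture and the inequality $(\sum_jS_j^2)^{1/2}\ge\sum_jS_j/\sqrt d$ give

$$E|Z|\ge\sqrt d\,E|S_1g_1|=(2\log2)\sqrt d.\tag{7}$$

**Theorem 3** *For any label sets and any potential function,*
$$H(p)\ge\frac{2\log2}{1+2\sqrt{\zeta_2}}\,B.$$

**Proof:** We bound $J=\sum_yp(y)\sum_{i,k}b_{ik}(y)m_{ik}(y)$ from both sides. Equation (5) and Lemma 1 give

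$$p(y)b_{ik}(y)=\sum_{z\ne y}w_{yz}\big(\mathbf 1\{y_i=k\}-\mathbf 1\{z_i=k\}\big).$$

Writing $Z=\gamma(y)-\gamma(z)$ for each pair, we obtain

$$J=\sum_{\{y,z\}}w_{yz}\big(E[Z\mid y^*=y]-E[Z\mid y^*=z]\big).$$

Set $t=\theta(z)-\theta(y)$, so that $Z\ge t$ whenever $y^*=y$. Both $\mathbf 1\{y^*=y\}$ and $\max(Z,t)$ are nondecreasing in each $\gamma_i(y_i)$ and nonincreasing in the other perturbations. By Harris' inequality [8], such functions of independent variables are nonnegatively correlated. Hence $E[Z\mid y^*=y]\ge E\max(Z,t)$, and likewise $E[Z\mid y^*=z]\le E\min(Z,t)$. The difference is at least $E|Z-t|\ge E|Z|$, as $Z$ is symmetric. By (7) and Lemma 1, $J\ge(2\log2)B$.

For the upper bound, fix $y,i,k$. We have $\Lambda(\lambda)\le\zeta_2\lambda^2/(2(1-\lambda))$ on $[0,1)$, and $\Lambda''(\lambda)=\sum_{j\ge1}(j-\lambda)^{-2}\le\zeta_2$ for $\lambda\le0$. Optimizing $\lambda$ in (6) gives

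$$-\sqrt{2\zeta_2D}\le m\le\sqrt{2\zeta_2D}+D.$$

If $0\le b\le1$, then (6) gives $D\ge b^2/2$, so $bm\le(1+2\sqrt{\zeta_2})D$. If $-1\le b<0$, it gives $D\ge(1-\log2)b^2$, so
$$bm\le\sqrt{\frac{2\zeta_2}{1-\log2}}\,D\le3.3D\le(1+2\sqrt{\zeta_2})D.$$
By (4), $J\le(1+2\sqrt{\zeta_2})H(p)$. □

### 4.3 A converse to the entropy bound

It remains to pass from the boundary measure to the values $U_i$. These can be much larger than $G_i$ when rare labels are involved. Convexity of the cells lets us charge the excess to the entropy.

**Theorem 4** *For any potential function,*

$$\frac1{10}\sum_{i=1}^n\frac{U_i}{\sqrt{\ell_i}}\le H(p)\le\sum_{i=1}^nU_i.$$

*For binary labels, $10$ may be replaced by $2.7$.*

**Proof:** The upper bound is that of [14]. For the lower bound, fix $y$ and $i$, take $k=y_i$, and omit these indices from $m,b,D$. We first show that

$$m\le\zeta_2b+\tfrac32D.\tag{8}$$

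Let $P^*$ be the law of $\gamma_i(k)$ given $y^*=y$. Its density relative to the Gumbel law is proportional to $x\mapsto P(y^*=y\mid\gamma_i(k)=x)$. This function is nondecreasing, so $m\ge0$. It is also log-concave, because the cell of $y$ is convex, the Gumbel density is log-concave, and marginals of log-concave functions are log-concave [17].

Choose $\lambda\in[0,1)$ with $\Lambda'(\lambda)=m$, and let $P_\lambda$ be the Gumbel law tilted by $e^{\lambda x}$. It has the same mean as $P^*$. Under $P_\lambda$, the variable $X=e^{-x-c}$ has a Gamma law with mean $1-\lambda$.

We compare the two laws by a standard crossing argument (cf. [20]). The ratio $R=dP^*/dP_\lambda$ is log-concave, so $\{R\ge1\}$ is an interval, and $R-1$ integrates to zero against affine functions. If the interval is a half-line with endpoint $x_0$, then $(R-1)(x-x_0)$ has constant sign and zero integral, which forces $P^*=P_\lambda$. Thus, unless the laws coincide, the interval has two distinct endpoints.

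Let $L$ be the affine function that agrees with the convex function $X$ at these endpoints. Then $(X-L)(R-1)\le0$ everywhere. Integrating gives $1-b\le1-\lambda$. In every case, therefore, $\lambda\le b$.

By the series for $\Lambda$ and (6),

$$m=\zeta_2\lambda+\sum_{j\ge2}\zeta_{j+1}\lambda^j,\qquad D\ge\sum_{j\ge2}\Big(1-\frac1j\Big)\zeta_j\lambda^j.$$

We have $\zeta_{j+1}\le\frac32(1-\frac1j)\zeta_j$ for all $j\ge2$. For $j\ge3$ this follows from monotonicity of $\zeta_j$, and for $j=2$ from $\zeta_3<1.21<\frac34\zeta_2$. This proves (8).

By (5), $\sum_yp(y)b_{i,y_i}(y)=E[1-\sum_k\mu_{ik}^2]=2G_i$. Averaging (8) over $y$ gives

$$U_i\le2\zeta_2G_i+\tfrac32\sum_yp(y)D_{i,y_i}(y).$$

Jensen's inequality for $x^{-1/2}$ gives $\sum_iG_i/\sqrt{\ell_i}\le B$. Using $\ell_i\ge1$ and (4), we conclude that

$$\sum_i\frac{U_i}{\sqrt{\ell_i}}\le2\zeta_2B+\tfrac32H(p).$$

Theorem 3 gives $2\zeta_2B\le8.47H(p)$. For binary labels, Theorem 2 gives $2\zeta_2B\le1.19H(p)$. □

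In applications the couplings are fixed while the local evidence varies with the data. Let $\ell(\theta)$ be the largest distance between two labelings that are the only maximizers of $\theta+u$, for some unary potential $u(y)=\sum_iu_i(y_i)$. This number determines the worst-case error of the entropy bound up to a constant factor.

**Corollary 2** *For every $\theta$,*

$$\sqrt{\ell(\theta)}\le\sup\frac{U}{H(p)}\le10\sqrt{\ell(\theta)},$$

*where the supremum is over the models $\beta(\theta+u)$ with $\beta>0$ and $u$ unary.*

**Proof:** All these models have the same value of $\ell(\theta)$. Given $\gamma_{-i}$, we can choose scores at pixel $i$ that tie $k$ with $l$ and suppress the other labels. Then $y^{ik}$ and $y^{il}$ are almost surely the only maximizers. Thus $\ell_i\le\ell(\theta)$, and Theorem 4 gives the upper bound.

For the lower bound, choose $u$ so that the only maximizers $y,z$ are at distance $\ell(\theta)$, and let $\beta\to\infty$. By dominated convergence, $H(p)\to\log2$ and
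$$U\to E\max\{\gamma(y),\gamma(z)\}=\tfrac12E|\gamma(y)-\gamma(z)|.$$
By (7), this limit is at least $(\log2)\sqrt{\ell(\theta)}$. □

## 5 Applications

**How uncertain is the position of a boundary?** Consider a scan line of $n$ pixels, of which the first $j$ are foreground and the rest background. Give every position $j=0,\dots,n$ potential zero. The MAP position is the location of the maximum of a random walk $Z_j$ with logistic steps. We use classical identities for such walks [7]. The entropy is at most $\log(n+1)$, whereas

$$U=E\max_jZ_j=\sum_{j=1}^n\frac{E\max(Z_j,0)}{j}\sim\sqrt{2\pi n/3}.$$

The walk stays below its starting point for $j$ steps with probability $\alpha_j=\binom{2j}{j}4^{-j}$. A bridge of length $d$ stays below its endpoints with probability $1/d$. If $\rho_d$ is the density of $Z_d$, positions $j$ and $j+d$ therefore have tie density $\alpha_j\alpha_{n-j-d}\,\rho_d(0)/d$. Since $\sum_j\alpha_j\alpha_{n-j-d}=1$, Lemma 1 and the local central limit theorem give

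$$B=\sum_{d=1}^n\frac{\rho_d(0)}{\sqrt d}\sim\sqrt{\frac3{2\pi^3}}\,\log n.$$

The lower bound of Theorem 2 exceeds $0.6\log n$ for large $n$. It captures the entropy within a constant factor, while the upper bound grows like $\sqrt n$.

**When is the upper bound always accurate?** Corollary 2 shows that bounded jumps are necessary and sufficient for a constant factor. For example, let $\theta$ be zero on the $N\ge2$ spanning trees of a graph and $-\infty$ elsewhere. Two trees that are the only optima differ by one exchange, so $\ell(\theta)=2$. Theorem 4 gives $U\le4H(p)$ for all edge scores.

With zero scores, $U=E\max_y\gamma(y)\ge\log N$, where the maximum is over trees [9]. The optimal tree depends only on the order of the edge weights. Hence on every connected graph, the minimum spanning tree under i.i.d. continuous weights has at least a quarter of the entropy of the uniform spanning tree.

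**How often does a MAP decision change?** Let $g,g'$ be independent standard Gaussian vectors, and rotate the objective through $g_\omega=g\cos\omega+g'\sin\omega$. Over a full turn, the maximizer on $V$ changes once for each vertex of the *shadow*, the convex hull of $\{(\langle g,y\rangle,\langle g',y\rangle):y\in V\}$. The shadow is linearly equivalent to the projection of $\operatorname{conv}V$ onto a uniformly random plane.

**Corollary 3** *Let $V$ be a non-obtuse set of $N\ge2$ points, for instance the vertices of a 0/1 polytope. Its shadow has at most $2\log_2N$ vertices in expectation. Equality holds for cubes.*

**Proof:** Each pair $y,z$ ties at two angles $\omega$. These angles depend only on the components of $g,g'$ along $y-z$ (cf. [4, Lemma 2.1]). At either angle, $g_\omega$ is therefore standard Gaussian on $(y-z)^\perp$, and the tie is at the maximum with probability $q_{yz}$.

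Every change of maximizer is such a tie, so the expected number of vertices is at most $2\sum_{\{y,z\}}q_{yz}$. Theorem 1 with $\theta=0$ has $r_{yz}=1/2$, and bounds this by $2H(p)/\log2\le2\log_2N$. The shadow of the $n$-cube has $2n$ vertices almost surely. □

Since $N\le2^n$ for a 0/1 polytope in $\mathbb R^n$, this implies the $O(n)$ bound of [4] with the optimal constant. It is much smaller when the polytope has few vertices relative to the cube.

## 6 Conclusion and future work

MAP perturbations can certify uncertainty as well as confidence. The boundaries between decisions give a lower bound on the entropy, and the upper bound of [14] loses at most a constant times the square root of the largest mean jump size. Both statements concern the perturb-max distribution, which in general differs from the Gibbs distribution with the same potential.

The constants in Theorems 1 and 2 and in Corollaries 1 and 3 are sharp. We do not know the best constants in Theorems 3 and 4. It also remains to test whether discounting each pixel by its jump size improves the choice of annotation tasks on real images.
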